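# The number of nondominated fronts of approximate strong KKT points in polynomial multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider a multiobjective problem with $n$ variables, $p$ objectives and $m$ inequality constraints, all polynomials of degree at most $d$. We prove that the points satisfying the approximate strong Karush–Kuhn–Tucker (ASKKT) condition with complementarity split into at most $C_n((p+m)d)^n$ nondominated fronts, where $C_n$ depends only on $n$. No constraint qualification, convexity, compactness or genericity is assumed. The bound applies in particular to all local efficient solutions and all strong KKT points, and for $d\ge3$ it is attained up to a factor depending only on $n$. If the complementarity of the objective multipliers is omitted, chains of dominating ASKKT points can be infinite even for a quadratic problem. Finally, we derive consequences for stopping tests and restart methods.

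**Keywords** Multiobjective optimization · Approximate KKT conditions · Strong KKT conditions · Local Pareto fronts · Polynomial optimization

**Mathematics Subject Classification** 90C29 · 90C46 · 14P10

## 1 Introduction

A necessary optimality condition is useful to the extent that it leaves few candidates. For an unconstrained scalar polynomial this has a classical meaning. There may be a continuum of stationary points, but they take only $O(d^n)$ values, so a stationary point can be replaced by a better one only $O(d^n)$ times.

With several objectives, the stationary values usually form a continuum too. The counterpart of a critical level is then a *front* in the sense of nondominated sorting (Deb et al. 2002): one removes the nondominated candidates, then the nondominated ones among the rest, and so on. Superposed local fronts are a familiar feature of nonconvex problems (Lovison 2011). Their number is the length of the longest sequence of candidates in which each one dominates the next.

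Sequential optimality conditions (Andreani et al. 2010, 2011) hold at local minimizers without constraint qualifications. Giorgi et al. (2016) extended them to weakly efficient solutions. Motivated by the strong KKT (SKKT) condition of Maeda (1994), Feng and Li (2018) introduced the ASKKT condition for efficient solutions. They proved that it is necessary, that it yields SKKT under a regularity condition, and that it is sufficient for convex problems under additional hypotheses. They also observed that their multipliers satisfy a complementarity relation involving the objectives. Variants were studied by Maurya and Mishra (2022) and Golestani (2022). These results leave open how selective the condition is when neither regularity nor convexity is available.

Several results show that the set of candidate values is thin. Daniilidis and Pang (2011) proved that local Pareto values form a meager set, and Kim et al. (2019) placed the Pareto values of a polynomial map in a semialgebraic set of dimension at most $p-1$. Thinness does not bound the number of fronts. Neither does a count of connected components, because one component may contain points that dominate each other.

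The closest quantitative result that we know is due to Bolte et al. (2018). They bounded by $d(2d-1)^n(2d+1)^m$ the number of right-hand sides on the diagonal line at which $m$ polynomial inequalities violate the Mangasarian–Fromovitz condition. A sequence of dominating values, however, need not lie on a line, or on any curve whose degree is known in advance. Related questions occur in multiparameter persistence. Assif and Baryshnikov (2021) studied arbitrary increasing curves for generic pairs of functions, and Miller (2020) studied qualitative finiteness properties. Banerjee and Basu (2024) bounded the complexity of describing the maps between the homology groups of pairs of sublevel sets. None of these works estimates the number of fronts.

In this paper, we determine that number up to a factor depending only on $n$. Call an ASKKT point *complementary* (CASKKT) if it satisfies the relation observed by Feng and Li. Let $\mathcal N(n,p,m,d)$ be the largest number of fronts of CASKKT points among polynomial problems of the given size. We prove that, for $d\ge3$,
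$$\Big(\frac{(p+m)d}{20n}\Big)^n\le\mathcal N(n,p,m,d)\le C_n\big((p+m)d\big)^n,\qquad C_n:=(12n+12)^{6(3n+2)^2}.$$
The upper bound holds for every $d\ge1$, and its exponent does not depend on the number of objectives. The lower bound is realized by local efficient solutions. Thus, in the worst case and for fixed $n$, this first-order condition leaves the same order of number of fronts as local efficiency itself. To our knowledge, the upper bound is new even for the local efficient solutions of unconstrained problems with several objectives.

The paper is organized as follows. Section 2 collects definitions and tools. Section 3 bounds the number of components created when the right-hand side of a polynomial system increases in an arbitrary way. The upper bound is proved in Sect. 4, and its sharpness in Sect. 5. Section 6 treats the algorithmic consequences.

## 2 Preliminaries

Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $a_+:=\max\{a,0\}$. We write $b_0(S)$ for the number of connected components of $S$. We study the problem
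$$\min_{\mathbb R^p_+} f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0,\ j=1,\dots,m,\tag{1}$$
where $p\ge1$, $m\ge0$, and **all $f_i$ and $g_j$ are real polynomials on $\mathbb R^n$ of degree at most $d$**, with $n,d\ge1$. The feasible set is $X$, and $f_0:=f_1+\dots+f_p$.

A point $z$ *dominates* $z'$ if $f(z)\le f(z')$ and $f(z)\ne f(z')$. A feasible point $z$ is *efficient* if no feasible point dominates it, and *weakly efficient* if no feasible $x$ has $f(x)<f(z)$. The local notions refer to a neighborhood of $z$.

**Definition 2.1** A *chain* of length $N$ is a sequence $z^1,\dots,z^N$ in which $z^{k-1}$ dominates $z^k$ for $k=2,\dots,N$. The *number of fronts* of a set $S\subset X$ is the supremum of the lengths of the chains in $S$.

If this number is a finite $N$, nondominated sorting exhausts $S$ in exactly $N$ steps. Indeed, the $k$th front consists of the points $z$ for which the longest chain ending at $z$ has length $k$ (cf. Mirsky 1971).

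**Definition 2.2** A point $x^0\in X$ is a *KKT point* if there are $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\mu\in\mathbb R^m_+$ with
$$\sum_i\lambda_i\nabla f_i(x^0)+\sum_j\mu_j\nabla g_j(x^0)=0,\qquad\mu_jg_j(x^0)=0\ \text{ for all }j.$$
It is an *SKKT point* if one can take $\lambda>0$.

**Definition 2.3** (Feng and Li 2018) A point $x^0\in X$ is an *ASKKT point* if there are sequences $x^k\in\mathbb R^n$, $\lambda^k\in\mathbb R^p_+$ and $\mu^k\in\mathbb R^m_+$ such that

- (A0) $x^k\to x^0$;
- (A1) $\sum_i\lambda_i^k\nabla f_i(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)\to0$;
- (A2) $\lambda_i^k\ge1$ for all $i$;
- (A3) $\mu_j^k=0$ for large $k$ whenever $g_j(x^0)<0$.

We call $x^0$ a *CASKKT point* if the sequences can be chosen so that, in addition,

- (A4) $\sum_i\lambda_i^k|f_i(x^k)-f_i(x^0)|+\sum_j\mu_j^k|g_j(x^k)|\to0$.

Every local efficient solution is a CASKKT point (Feng and Li 2018, Theorem 3.1 and formula (5)). So is every SKKT point, by rescaling the multipliers and taking constant sequences.

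We use the following standard facts.

**(F1) Counting.** A system of $n$ polynomial equations of degree at most $d$ in $\mathbb R^n$ has at most $d^n$ nonsingular solutions (Bézout). The common zero set in $\mathbb R^n$ of any number of such polynomials has at most $d(2d-1)^{n-1}$ components (Milnor 1964).

**(F2) Semialgebraic sets** (see van den Dries 1998). Sets defined by first-order formulas in polynomial inequalities are semialgebraic and have finitely many components. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$, and near $0$ it is differentiable with a derivative of constant sign.

**(F3) Puiseux's theorem with a parameter** (see Pawłucki 1984). Let finitely many semialgebraic functions $u(\delta,\varepsilon)$ be given on $(0,\delta_1)\times(0,1)$. Then there are a nonempty open interval $\mathcal J\subset(0,\delta_1)$, an integer $e\ge1$ and $s_0>0$ with the following property. On $\mathcal J\times(0,s_0)$, each $u(\delta,s^e)$ either vanishes identically or equals $s^rU(\delta,s)$, where $r\in\mathbb Z$ and $U$ is analytic and nowhere zero on $\mathcal J\times(-s_0,s_0)$.

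**(F4) Parametric Sard theorem** (see Guillemin and Pollack 1974). If $0$ is a regular value of a $C^\infty$ map $\Psi(u,\ell)$, then it is a regular value of $\Psi(\cdot,\ell)$ for almost every $\ell$.

**(F5) Morse inequality** (see Jongen et al. 2000, Chapters 3 and 5). Consider a scalar $C^\infty$ program with equality and inequality constraints that satisfies the linear independence constraint qualification (LICQ) at every feasible point. A KKT point is *nondegenerate* if strict complementarity holds and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. Its *index* is the number of negative eigenvalues on that space. Suppose that the feasible sublevel sets are compact and that there are finitely many KKT points, all nondegenerate. Then the local minimizers are the KKT points of index $0$, and
$$c_0\le b_0(\Omega)+c_1$$
for every union $\Omega$ of components of the feasible set. Here $c_i$ is the number of KKT points of index $i$ in $\Omega$.

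## 3 New components of increasing sublevel sets

This section proves that the total number of components created along an increasing sequence of right-hand sides has the same order as the classical bound for a single right-hand side.

**Theorem 3.1** *Let $h:\mathbb R^n\to\mathbb R^q$ be a polynomial map of degree at most $d$, and let $y^1\le\dots\le y^N$ in $\mathbb R^q$. Put $K_0:=\emptyset$ and $K_k:=\{x\mid h(x)\le y^k\}$, and suppose that $K_N$ is compact. If $\beta_k$ is the number of components of $K_k$ that do not meet $K_{k-1}$, then*
$$\sum_{k=1}^N\beta_k\le(4n+4)^{5n^2}(qd)^n.$$

We will join the right-hand sides by a smooth path and count critical points along it. Since the path is arbitrary, Bézout's theorem does not apply directly. Instead, the positivity of the multipliers lets us remove the coordinates of the path one at a time.

An *increasing path* is a map $\gamma:\mathbb R\to\mathbb R^a$ whose components are $C^\infty$ bijections of $\mathbb R$ with positive derivatives. A *system* $(P,h,\gamma)$ of degree at most $d$ consists of an increasing path and polynomial maps $P:\mathbb R^n\to\mathbb R^r$ and $h:\mathbb R^n\to\mathbb R^a$ of degree at most $d$, where $r\ge0$ and $a\ge1$. With it we associate the map
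$$\Phi(x,t,\lambda,\nu):=\Big(\sum_{i=1}^a\lambda_i\nabla h_i(x)+\sum_{j=1}^r\nu_j\nabla P_j(x),\ \ P(x),\ \ h(x)-\gamma(t)\Big).\tag{2}$$

**Definition 3.1** Suppose that $\Phi(x,t,\lambda,\nu)=0$ with $\lambda>0$. The point $x$ is a *crossing* of the system if $D\Phi$ is surjective at this zero. It is a *vertex* if $r+a=n+1$ and $(x,t)$ is a nonsingular solution of $P(x)=0$, $h(x)=\gamma(t)$.

For $1\le a\le n+1$, let $V_a(d)$ be the supremum of the number of vertices over all systems of degree at most $d$ with $a$ functions $h_i$ and $r=n+1-a$.

At a zero of $\Phi$, the *radial vector* $(0,0,\lambda,\nu)$ lies in the kernel of $D\Phi$. The map $\Phi$ has one more variable than it has components. Hence, at a crossing, this vector spans the kernel.

**Lemma 3.1** *A system of degree at most $d$ has no crossing if $r+a>n+1$. Otherwise it has at most $2^{n+1}V_a((n+1)d)$ crossings.*

*Proof* Put $s:=r+a$, $w:=(\lambda,\nu)$ and $b:=(0,\dots,0,1)\in\mathbb R^{n+1}$. Let $G(x)$ be the $(n+1)\times s$ matrix with columns $(\nabla h_i(x),1)$ and $(\nabla P_j(x),0)$. At a crossing $x$, rescale $w$ so that $\sum_i\lambda_i=1$. Since the kernel of $D\Phi$ is radial, $(x,t,w)$ is a nonsingular solution of the square system
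$$G(x)w=b,\qquad P(x)=0,\qquad h(x)=\gamma(t).\tag{3}$$
In particular $G(x)$ has rank $s$, so $s\le n+1$.

Choose $s$ rows forming a block $G_1$ that is invertible at $x$. Let $G_2$ consist of the other rows, and split $b=(b_1,b_2)$ accordingly. The polynomial map
$$E:=G_2\operatorname{adj}(G_1)b_1-\det(G_1)b_2$$
has $n+1-s$ components, each of degree at most $(n+1)d$. Near $x$, the function $\hat w:=G_1^{-1}b_1$ satisfies $G\hat w-b=(0,E/\det G_1)$. Thus $E(x)=0$.

If $(\xi,\tau)$ is in the kernel of the derivative of $(P,E,h-\gamma)$, then $(\xi,\tau,D\hat w(x)\xi)$ solves the linearization of (3), and so $(\xi,\tau)=0$. Therefore $x$ is a vertex of $((P,E),h,\gamma)$, with zero multipliers for $E$. There are at most $2^{n+1}$ choices of rows. □

Next we consider the scalar program
$$\min_{x,t}\ t\quad\text{subject to}\quad P(x)=0,\quad Q(x)\ge0,\quad h(x)\le\gamma(t),\tag{4}$$
where $Q$ is a polynomial. Its feasible set is the epigraph of $F:=\max_i\gamma_i^{-1}\circ h_i$ over $M_0:=\{P=0,\ Q\ge0\}$. For an index set $A$, we write $h_A$ and $\gamma_A$ for the corresponding subvectors.

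**Lemma 3.2** *Suppose that $M_0$ is compact and that its constraints satisfy LICQ at all its points. For almost every affine map $\ell:\mathbb R^n\to\mathbb R^a$, the following holds after $h$ is replaced by $h+\ell$.*

*(i) Program (4) satisfies the hypotheses of (F5).*

*(ii) Let $(x,t)$ be a KKT point and $A:=\{i\mid h_i(x)=\gamma_i(t)\}$. Then $A\neq\emptyset$. The point $x$ is a crossing of $(P,h_A,\gamma_A)$ if $Q(x)>0$, and of $((P,Q),h_A,\gamma_A)$ if $Q(x)=0$.*

*Proof* We write $h$ for $h+\ell$. Let $\tilde P$ be either $P$ or $(P,Q)$, and let $A$ be a nonempty index set. Restrict $x$ to the open set where the gradients of the components of $\tilde P$ are independent, and consider the following maps:

- (a) the map $(\tilde P(x),h_A(x)-\gamma_A(t))$;
- (b) the map (2) of the system $(\tilde P,h_A,\gamma_A)$, for $\lambda>0$;
- (c) the map (b) with one additional component $h_i(x)-\gamma_i(t)$, where $i\notin A$;
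- (d) for $\tilde P=P$, the map (b) with the additional component $Q(x)$, on the open set where the gradients of the components of $(P,Q)$ are independent.

Each of them is a submersion when $\ell$ is included among its variables. Indeed, varying $x$ moves the components involving only $P$ and $Q$ arbitrarily. Varying $\ell$ leaves these fixed, and changes the values and gradients of the $h_i$ at $x$ arbitrarily and independently. By (F4), for almost every $\ell$, zero is a regular value of all these finitely many maps. Fix such an $\ell$.

The maps (a) and the hypothesis on $M_0$ give LICQ for (4). The maps (c) and (d) act between spaces of equal dimension, and at a zero their derivatives would annihilate the radial vector. Hence they have no zeros.

Let $(x,t)$ be a KKT point, with multipliers $\lambda_i\ge0$ for the constraints $h_i\le\gamma_i$. Since $\sum_i\lambda_i\gamma_i'(t)=1$, the support $A$ of $\lambda$ is nonempty. Take $\tilde P=(P,Q)$ if the multiplier of $Q$ is nonzero, and $\tilde P=P$ otherwise. We obtain a zero of (b). As (c) and (d) have no zeros, no further inequality is active. This proves strict complementarity and (ii).

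Suppose that the Hessian of the Lagrangian is singular on the tangent space. Then it maps some nonzero tangent vector $(\xi,\tau)$ into the span of the active gradients. The $x$-part of this relation gives a vector $(\xi,\tau,\lambda',\nu')$ in the kernel of $D\Phi$ that is not radial, which is impossible. So all KKT points are nondegenerate, and hence isolated. By LICQ they form a closed subset of the compact graph of $F$ over $M_0$, so they are finite in number. The feasible sublevel sets are compact because $M_0$ is compact. □

**Lemma 3.3** *For $1\le a\le n+1$, one has $V_a(d)\le\kappa^{a-1}d^n$, where $\kappa:=(4n+4)^{3n}$.*

*Proof* We use induction on $a$, for all $d$ simultaneously. If $a=1$, a vertex is a nonsingular solution of the $n$ equations $P=0$, and (F1) applies.

Let $a\ge2$, and fix a system with $r+a=n+1$ and a finite set $Z$ of its vertices. Form the $n\times(n+1)$ matrix with columns $\nabla h_1,\dots,\nabla h_a,\nabla P_1,\dots,\nabla P_r$. Let $\Delta_i$ be $(-1)^i$ times the determinant obtained by deleting column $i$. When the matrix has rank $n$, its kernel is spanned by $(\Delta_1,\dots,\Delta_{n+1})$. Call $x$ *positive* if $\Delta_1(x),\dots,\Delta_a(x)$ are nonzero and have the same sign. At a vertex the rank is $n$ and $\lambda>0$, so every vertex is positive.

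*Step 1: a compact set containing $Z$.* Take $R$ larger than the norms of the points of $Z$, and put
$$Q(x):=(R^2-\|x\|^2)\prod_{i=1}^a\Delta_i(x)^2-\varepsilon.$$
Its degree is at most $2+2an(d-1)\le d':=2n(n+1)d$. On $\{P=0,\ \prod_{i\le a}\Delta_i\ne0\}$ the gradients $\nabla P_j$ are independent. By Sard's theorem, we can choose $\varepsilon>0$ such that $Q>0$ on $Z$ and $0$ is a regular value of $Q$ on this manifold. Then $M_0=\{P=0,\ Q\ge0\}$ is compact and satisfies LICQ.

None of $\Delta_1,\dots,\Delta_a$ vanishes on $M_0$. Hence the positive points of $M_0$ form a union $M$ of components of $M_0$, and $Z\subset M$. Each component of $M$ either contains a component of $\{P=0,\ Q=0\}$ or is itself a component of $\{P=0\}$. By (F1),
$$b_0(M)\le2d'(2d'-1)^{n-1}\le(2d')^n.$$

*Step 2: the KKT points over $M$.* Keep $P$ and $Q$ fixed, and perturb $h$ by a small affine map as in Lemma 3.2. By compactness, all points of $M$ remain positive for the perturbed $h$. By the implicit function theorem, the points of $Z$ persist as distinct solutions of $P(x)=0$, $h(x)=\gamma(t)$ with $x\in M$ and $Q(x)>0$. Positivity makes these solutions KKT points of (4). They have $n+1$ active constraints in $\mathbb R^{n+1}$, so their index is $0$.

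In fact every KKT point with $x\in M$ and $Q(x)>0$ has index $0$. Its multiplier $\lambda$ is a nonzero multiple of $(\Delta_1,\dots,\Delta_a)$, computed for the perturbed $h$, so all $a$ inequalities are active.

Consequently, every KKT point of index $1$ over $M$ has $Q(x)=0$. By Lemma 3.2, it gives a crossing of a system $((P,Q),h_A,\gamma_A)$ of degree at most $d'$. Lemma 3.1 forces $r+1+|A|\le n+1$, that is, $|A|\le a-1$.

*Step 3: counting.* There are at most $2^{n+1}$ sets $A$. Apply (F5) to the epigraph of $F$ over $M$, which has $b_0(M)$ components. Lemma 3.1 and the induction hypothesis give
$$|Z|\le(2d')^n+4^{n+1}\kappa^{a-2}\big((n+1)d'\big)^n.$$
Since $2d'\le(n+1)d'\le2(n+1)^3d$, the right-hand side is at most $5\cdot8^n(n+1)^{3n}\kappa^{a-2}d^n\le\kappa^{a-1}d^n$. □

By Lemmas 3.1 and 3.3, the number of crossings of any system of degree at most $d$ is at most
$$2^{n+1}\kappa^n(n+1)^nd^n\le(4n+4)^{4n^2}d^n.\tag{5}$$

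*Proof of Theorem 3.1* For each component $C$ counted by $\beta_k$, choose a bounded open set $U\supset C$ whose closure misses $K_k\setminus C$. Do this so that the sets chosen for the same $k$ are disjoint. Then $\partial U\cap K_k=\emptyset$ and $\overline U\cap K_{k-1}=\emptyset$.

For $\eta>0$, the vectors $y^k+k\eta(1,\dots,1)$ increase strictly in every coordinate. Choose an increasing path $\gamma$ taking these values at $t=1,\dots,N$, and let $F=\max_i\gamma_i^{-1}\circ h_i$. If $\eta$ is small, then by compactness each $U$ belonging to the index $k$ satisfies
$$\min_{\overline U}F<k<\min_{\partial U}F,\qquad\text{and}\qquad\min_{\overline U}F>k-1\ \text{ if }k\ge2.$$
These inequalities survive a small affine perturbation of $h$.

Choose such a perturbation as in Lemma 3.2, with no equations and with $Q=R^2-\|x\|^2$, where $R$ is so large that $Q>0$ on all the sets $\overline U$. Each $U$ contains a minimizer of $F$ on $\overline U$. These minimizers are distinct: they lie in disjoint sets for equal $k$, and have different values for different $k$. Thus (F5) gives $\sum_k\beta_k\le1+c_1$.

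A KKT point of index $1$ has at most $n$ active constraints. There are at most $q^n$ nonempty sets $A$ with $|A|\le n$, and $Q$ is either active or inactive. The resulting systems have degree at most $2d$. By Lemma 3.2 and (5),
$$\sum_k\beta_k\le1+2q^n(4n+4)^{4n^2}(2d)^n\le(4n+4)^{5n^2}(qd)^n.\qquad\square$$

## 4 The number of fronts

A CASKKT point need not create a component of a sublevel set of $f$; it may be a degenerate saddle point at which no exact multipliers exist. We show that it does create a component in a suitable set of approximate primal–dual solutions. For $y\in\mathbb R^p$, put $\sigma(y):=\sum_iy_i$, and define
$$\Theta(x,y,\lambda,\mu):=\Big\|\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|^2+\sum_i\lambda_i^2(f_i(x)-y_i)^2+\sum_j\mu_j^2g_j(x)^2,$$
$$W(R,\varepsilon):=\{(x,y,\lambda,\mu)\mid\|x\|^2\le R^2,\ \ \lambda_i\ge1\text{ for all }i,\ \ \Theta(x,y,\lambda,\mu)\le\varepsilon^2\}.$$
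If $z$ is a CASKKT point and $\|z\|<R$, then for every $\varepsilon>0$ the set $W(R,\varepsilon)$ contains a point with $y=f(z)$ exactly. This is the role of (A4).

Differentiation along a semialgebraic curve is a standard tool for Sard-type statements (see, e.g., Bolte et al. 2018). The next lemma uses a second parameter to control the unbounded multipliers of objectives that do not change in the limit.

**Lemma 4.1** *Let $R>0$, $\bar y\in\mathbb R^p$ and $\delta_0>0$. Then there are $\delta\in(0,\delta_0)$ and $\varepsilon>0$ such that no point of $W(R,\varepsilon)$ satisfies $y\le\bar y$ and $\sigma(\bar y-y)=\delta$.*

*Proof* Suppose the contrary. By (F2), there is a semialgebraic map $(\delta,\varepsilon)\mapsto(x,y,\lambda,\mu)\in W(R,\varepsilon)$ on $(0,\delta_0)\times(0,1)$ such that $v:=\bar y-y$ satisfies
$$v\ge0,\qquad\sigma(v)=\delta.\tag{6}$$
The limits $\zeta_i(\delta):=\lim_{\varepsilon\downarrow0}v_i(\delta,\varepsilon)$ are semialgebraic, and $0\le\zeta_i(\delta)\le\delta$. Hence, on some interval $(0,\delta_1)$, each $\zeta_i$ either vanishes identically or has a positive derivative.

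Apply (F3) to the coordinates of $x$ and $v$ and to the functions $f_i(x)-y_i$ and $g_j(x)$. Substitute $\varepsilon=s^e$. For a constant $T>0$ to be chosen, consider the operator
$$\mathcal D:=\frac{\partial}{\partial\delta}+Ts\frac{\partial}{\partial s}.$$
We evaluate at a fixed $\delta\in\mathcal J$ and let $s\downarrow0$. A function $u=s^rU$ as in (F3) satisfies
$$\frac{\mathcal Du}{u}\longrightarrow Tr+\frac{\partial_\delta U(\delta,0)}{U(\delta,0)}.\tag{7}$$
In particular, $\mathcal Du=O(|u|)$ for each of our functions. Since $x$ is bounded, so is $\mathcal Dx$.

The $v_i$ are bounded, so they extend analytically to $s=0$. If $\zeta_i'>0$, then $\mathcal Dv_i\to\zeta_i'(\delta)>0$, whatever the value of $T$. If $\zeta_i\equiv0$, then either $v_i\equiv0$, or $v_i=s^rU>0$ with $r\ge1$. In the last case, (7) shows that $\mathcal Dv_i>0$ for small $s$, provided that $T$ is large. We can therefore fix $T$ such that $\mathcal Dv\ge0$ for all small $s$. By (6) and $\lambda_i\ge1$,
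$$\sum_i\lambda_i\mathcal Dv_i\ge\sum_i\mathcal Dv_i=\mathcal D\delta=1.\tag{8}$$
On the other hand, the chain rule gives
$$\sum_i\lambda_i\mathcal Dv_i=\sum_i\lambda_i\mathcal D\big(f_i(x)-y_i\big)+\sum_j\mu_j\mathcal D\big(g_j(x)\big)-\Big\langle\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x),\,\mathcal Dx\Big\rangle.$$
By (7) and $\Theta\le\varepsilon^2$, every term on the right is $O(\varepsilon)$. This contradicts (8). □

**Lemma 4.2** *If $p+m\le n+1$, then every chain of CASKKT points has length at most $2^{-n}C_nd^n$.*

*Proof* Let $z^1,\dots,z^N$ be such a chain. Put $y^k:=f(z^k)$, and take $R>\max_k\|z^k\|$. Apply Lemma 4.1 to each $y^k$. We obtain numbers $\delta_k>0$, with $\delta_k<\sigma(y^k-y^{k-1})$ for $k\ge2$, and one $\varepsilon>0$ that works for all $k$.

Choose $w^k\in W(R,\varepsilon)$ with $y$-part $y^k$. Take $L>0$ such that $\|(y,\lambda,\mu)\|\le L$ at each $w^k$, and define the increasing compact sets
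$$K_k:=\{(x,y,\lambda,\mu)\in W(R,\varepsilon)\mid\|(y,\lambda,\mu)\|^2\le L^2,\ \ y\le y^k\},\qquad K_0:=\emptyset.$$
By the choice of $\delta_k$, the part of $K_k$ where $\sigma(y^k-y)<\delta_k$ is both open and closed in $K_k$. It contains $w^k$ and misses $K_{k-1}$. Hence each $K_k$ has a component that misses $K_{k-1}$.

The $l:=2p+m$ auxiliary variables would increase the exponent in Theorem 3.1. To avoid this loss, replace each of them by $2L\,T_d(\omega)$, where $\omega$ is a new variable and $T_d$ is the Chebyshev polynomial of degree $d$. The set $T_d^{-1}((-1,1))$ consists of $d$ disjoint open intervals, each mapped homeomorphically onto $(-1,1)$. Thus the preimages of the sets $K_k$ are compact and form $d^l$ separate copies of the original sequence. They have at least $Nd^l$ new components in total.

These preimages lie in dimension $\bar n:=n+l\le3n+2$. They are defined by $q=2p+3\le2n+5$ polynomial inequalities of degree at most $4d$, in which only the right-hand sides depend on $k$. Theorem 3.1 yields
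$$Nd^l\le(4\bar n+4)^{5\bar n^2}(4qd)^{n+l}.$$
After division by $d^l$,
$$N\le(12n+12)^{5(3n+2)^2}(8n+20)^{3n+2}d^n\le2^{-n}C_nd^n.\qquad\square$$

The following reduction uses the sum $f_0$ of the objectives, as in the scalarization of Wendell and Lee (1977).

**Lemma 4.3** *Let $x^0$ be a CASKKT point of problem (1). Then there are sets $A\subset\{1,\dots,p\}$ and $B\subset\{1,\dots,m\}$ with $|A|+|B|\le n$ such that $x^0$ is a CASKKT point of the problem with objectives $f_0$ and $f_i$ $(i\in A)$ and constraints $g_j\le0$ $(j\in B)$.*

*Proof* Take sequences satisfying (A0)–(A4). For each $k$, minimize
$$\sum_i\alpha_i|f_i(x^k)-f_i(x^0)|+\sum_j\beta_j|g_j(x^k)|$$
over $\alpha\ge0$ and $\beta\ge0$, subject to
$$\sum_i\alpha_i\nabla f_i(x^k)+\sum_j\beta_j\nabla g_j(x^k)=\sum_i(\lambda_i^k-1)\nabla f_i(x^k)+\sum_j\mu_j^k\nabla g_j(x^k).$$
This linear program is feasible and bounded below, and it has $n$ equations. So it has a basic optimal solution $(\alpha^k,\beta^k)$ with at most $n$ positive entries. Its value tends to zero by (A4), and (A1) gives
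$$\nabla f_0(x^k)+\sum_i\alpha_i^k\nabla f_i(x^k)+\sum_j\beta_j^k\nabla g_j(x^k)\to0.\tag{9}$$

Pass to a subsequence on which the support is constant and each entry converges in $[0,\infty]$. Delete the entries that tend to zero. This preserves (9), and it removes every $j$ with $g_j(x^0)<0$. Let $A$ and $B$ index the remaining entries. There is $c\in(0,1]$ such that $\alpha_i^k\ge c$ for all $i\in A$ and all large $k$. The multipliers $1/c$, $\alpha_i^k/c$ and $\beta_j^k/c$ then satisfy (A1)–(A4) for the smaller problem. □

We can now prove the main result.

**Theorem 4.1** *For every polynomial problem (1), the set of CASKKT points has at most*
$$C_n\big((p+m)d\big)^n$$
*fronts, where $C_n=(12n+12)^{6(3n+2)^2}$.*

*Proof* Label each point of a chain by a pair $(A,B)$ from Lemma 4.3. There are at most $(p+m+1)^n\le2^n(p+m)^n$ labels. Along the chain, $f_0$ increases strictly and no $f_i$ decreases. Hence the points with a given label form a chain of CASKKT points of the corresponding smaller problem. That problem has at most $n+1$ functions, all of degree at most $d$. By Lemma 4.2, each label occurs at most $2^{-n}C_nd^n$ times. □

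**Corollary 4.1** *The local efficient solutions and the SKKT points of a polynomial problem (1), taken together, form at most $C_n((p+m)d)^n$ fronts.*

For $p=1$, Theorem 4.1 bounds the number of objective values of the complementary approximate KKT points of Andreani et al. (2010). For the weak solution concepts, the theorem holds with strict domination.

**Corollary 4.2** *Let each of $z^1,\dots,z^N$ be a KKT point or a local weakly efficient solution of a polynomial problem (1). If $f(z^1)<\dots<f(z^N)$, then $N\le C_n((p+m)d)^n$.*

*Proof* Put $\tilde f_i:=f_i-\eta f_0$, where $\eta\in(0,1/p)$ is so small that the points still form a chain for $\tilde f$. Then
$$f_i=\tilde f_i+\frac{\eta}{1-p\eta}\sum_{l=1}^p\tilde f_l,$$
and all coefficients on the right are positive. So a KKT point for $f$ is an SKKT point for $\tilde f$. Likewise, a local weakly efficient solution for $f$ is a local efficient solution for $\tilde f$. Apply Corollary 4.1 to $\tilde f$. □

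## 5 Sharpness

The dependence of Theorem 4.1 on each of $p$, $m$ and $d$ is optimal.

**Theorem 5.1** *For all $n,p\ge1$, $m\ge0$ and $d\ge3$, some problem (1) has a chain of length at least $((p+m)d/(20n))^n$ whose points are both local efficient solutions and SKKT points.*

*Proof* Put $e:=\lfloor(d-1)/2\rfloor\ge d/4$. For an integer $s\ge1$, define
$$\Gamma_s:=\{1,\dots,se\}^n,\qquad\pi_b(\tau):=\prod_{j=(b-1)e+1}^{be}(\tau-j),\quad b=1,\dots,s.$$
Choose $v>0$ in $\mathbb R^n$ such that $\langle v,\cdot\rangle$ is injective on $\Gamma_s$. We give three constructions of degree at most $d$, each with a chain of length $(se)^n$.

*(a) One objective, no constraints, and $s=1$.* Take $f(x)=\sum_{r=1}^n\pi_1(x_r)^2+\eta\langle v,x\rangle$. For $\eta=0$, each $z\in\Gamma_1$ is a nondegenerate minimizer. For small $\eta>0$ these local minimizers persist, and their values $\eta\langle v,z\rangle+O(\eta^2)$ are distinct.

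*(b) One objective and $ns$ constraints.* Minimize $\langle v,x\rangle$ subject to
$$-\pi_b(x_r)\,\pi_b\big(x_r+\tfrac12\big)\le0,\qquad r=1,\dots,n,\quad b=1,\dots,s.$$
The constraints exclude the intervals $(j-\frac12,j)$, $1\le j\le se$, from each coordinate. Near $z\in\Gamma_s$, the feasible set coincides with $z+\mathbb R^n_+$. The active gradients at $z$ are negative multiples of the $n$ coordinate vectors. Hence $z$ is a local minimizer and a KKT point.

*(c) $n(s+1)$ objectives and no constraints.* Put $\varphi_0(\tau):=\tau$ and
$$\varphi_b(\tau):=\int_0^\tau\pi_b(u)^2\,du-\eta\tau,\qquad b=1,\dots,s.$$
Take $\eta>0$ so small that every $\varphi_b$ is strictly increasing on the finite set $\{1,\dots,se\}$. The objectives are
$$f_{r,b}(x):=\varphi_b(x_r)+\sum_{l<r}L^{r-l}x_l,\qquad r=1,\dots,n,\quad b=0,\dots,s.$$
Suppose that $z,z'\in\Gamma_s$ first differ in position $l$, with $z_l<z_l'$. Then $f_{r,b}(z')-f_{r,b}(z)$ is zero for $r<l$ and positive for $r=l$. It is also positive for $r>l$ if $L$ is large. Thus $\Gamma_s$, ordered lexicographically, is a chain.

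Fix $z\in\Gamma_s$. For each $r$, some $b\ge1$ has $\pi_b(z_r)=0$. The vectors $\nabla f_{r,0}(z)$ and $\nabla f_{r,b}(z)$ vanish beyond position $r$, and their $r$th entries are $1$ and $-\eta$. Induction on $r$ shows that $Df(z)\xi\le0$ implies $\xi=0$. Hence $z$ is isolated in $\{f\le f(z)\}$, and so it is locally efficient. By Stiemke's theorem of the alternative, it is an SKKT point.

Repeating an objective or adding the constraint $-1\le0$ preserves all these properties. We may therefore take $s=\max\{1,\lfloor m/n\rfloor,\lfloor p/n\rfloor-1\}$ and use the corresponding construction. Then $p+m<n(2s+3)\le5ns$, which gives $se\ge(p+m)d/(20n)$. □

The next example shows that the objective terms in (A4) cannot be omitted.

*Example 5.1* (ASKKT alone allows infinite chains) Consider the unconstrained problem
$$f(x_1,x_2)=(x_1,\ x_2,\ -x_1x_2).$$
For $\tau>0$ and $k\ge\max\{1,1/\tau\}$, take $x^k=(\tau,1/k)$ and $\lambda^k=(1,k\tau,k)$. Then
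$$\sum_i\lambda_i^k\nabla f_i(x^k)=(1,0)+(0,k\tau)+k\big(-\tfrac1k,-\tau\big)=(0,0).$$
So each $(\tau,0)$ is an ASKKT point. Since $f(\tau,0)=(\tau,0,0)$, these points are totally ordered by domination.

Moreover, every $z>0$ is a local efficient solution, because $0<x\le z$ and $x_1x_2\ge z_1z_2$ force $x=z$. Hence every closed set containing the local efficient solutions contains all the points $(\tau,0)$. No necessary condition for local efficiency whose solution set is always closed can satisfy a finite bound on the number of fronts.

## 6 Consequences for algorithms

Algorithms test stationarity with a tolerance. The bound remains valid for such tests if negligible improvements are not counted.

**Definition 6.1** Let $\varepsilon>0$. A point $z\in X$ is an *$\varepsilon$-SKKT point* if there are $\lambda_i\ge1$ and $\mu_j\ge0$ such that $\mu_jg_j(z)=0$ for all $j$ and
$$\Big\|\sum_i\lambda_i\nabla f_i(z)+\sum_j\mu_j\nabla g_j(z)\Big\|\le\varepsilon.$$

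Feasibility and complementarity are exact in this definition. No upper bound is imposed on the multipliers.

**Theorem 6.1** *Let $z^1,\dots,z^N$ be a chain of $\varepsilon$-SKKT points of a polynomial problem (1), contained in a set of diameter at most $R$. If*
$$f_0(z^k)-f_0(z^{k-1})\ge2\sqrt n\,R\varepsilon,\qquad k=2,\dots,N,$$
*then $N\le C_n((p+m+2n)d)^n$.*

*Proof* Put $c:=2\sqrt n\,\varepsilon$, and add to problem (1) the $2n$ objectives $f_0(x)\pm cx_r$, $r=1,\dots,n$. By hypothesis, the points still form a chain.

Fix one of them, and let $v$ be the vector inside the norm in Definition 6.1. Then $\sum_r|v_r|\le c/2$. Give the new objectives the multipliers
$$\alpha_r^\pm:=\frac{(\mp v_r)_+}{c}+\frac1{8n}>0.$$
Their sum $\alpha$ is at most $3/4$, and $c(\alpha_r^+-\alpha_r^-)=-v_r$. Give $f_i$ the multiplier $\lambda_i-\alpha>0$, and keep $\mu$. The resulting combination of gradients is $v-v=0$. So each $z^k$ is an SKKT point of the enlarged problem, and Corollary 4.1 applies. □

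The bound does not depend on $\varepsilon$, on $R$, or on the coefficients of the data. For $p=1$ and $m=0$, it implies that the $\varepsilon$-critical values on a set of diameter $R$ are covered by $O(d^n)$ intervals of length $O(R\varepsilon)$, with constants depending on $n$. This is a quantitative Sard estimate of the kind introduced by Yomdin (1983).

CASKKT points can be generated by a penalty method. The following argument adapts that of Andreani et al. (2010). Given $u\in X$ and $\rho_k\to\infty$, put
$$H(x):=\sum_i(f_i(x)-f_i(u))_+^2+\sum_jg_j(x)_+^2,\qquad\psi_k:=f_0+\frac{\rho_k}2H.$$

**Proposition 6.1** *For a polynomial problem (1), suppose that $\psi_k(x^k)\le f_0(u)$ and $\nabla\psi_k(x^k)\to0$. Then every accumulation point $z$ of $\{x^k\}$ is a CASKKT point with $f(z)\le f(u)$.*

*Proof* Pass to a subsequence converging to $z$. The first hypothesis gives $H(z)=0$, so $z\in X$ and $f(z)\le f(u)$. The multipliers
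$$\lambda_i^k:=1+\rho_k(f_i(x^k)-f_i(u))_+,\qquad\mu_j^k:=\rho_kg_j(x^k)_+$$
satisfy (A1)–(A3).

The function $H$ is semialgebraic and $C^1$. By the Łojasiewicz gradient inequality (see Kurdyka 1998), $H^\theta\le C\|\nabla H\|$ near $z$ for some $C>0$ and $\theta\in(0,1)$. Since $\rho_k\nabla H(x^k)$ is bounded,
$$\rho_kH(x^k)\le C\rho_k\|\nabla H(x^k)\|\,H(x^k)^{1-\theta}\to0.$$
This gives (A4) for the constraints and for the objectives with $f_i(z)=f_i(u)$. For the other objectives, $\lambda_i^k=1$ for large $k$. □

Now consider a restart method with two alternating phases. From a feasible point $u$, the *local phase* returns a CASKKT point $z$ with $f(z)\le f(u)$, for example by Proposition 6.1. The *global phase* stops if $z$ is efficient. Otherwise it returns an arbitrary feasible point dominating $z$, from which the next local phase starts.

**Corollary 6.1** *For a polynomial problem (1), suppose that every phase returns as specified. Then the restart method stops at an efficient solution after at most $C_n((p+m)d)^n$ local phases.*

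*Proof* The outputs of the local phases, read backwards, form a chain of CASKKT points. Apply Theorem 4.1. □

No sufficient-decrease rule is needed: an arbitrarily small improvement of one objective is enough. The corollary bounds the number of phases and says nothing about the cost of each.

## 7 Concluding remarks

For polynomial problems in a fixed number $n$ of variables and of degree at most $d$, with $d\ge3$, the largest possible number of fronts of CASKKT points has order $((p+m)d)^n$ (Theorems 4.1 and 5.1). The same is true of local efficient solutions and of SKKT points. Example 5.1 shows that the complementarity of the objective multipliers is essential for this finiteness, so it is a natural ingredient of stopping criteria based on ASKKT.

Two questions remain open. First, the best constant in Theorem 4.1 lies between $(20n)^{-n}$ and $2^{O(n^2\log(n+1))}$, and we do not know its growth. Second, Theorem 6.1 assumes exact feasibility and complementarity. It would be useful to extend it to the proximity measure of Feng and Li (2018), in which complementarity is only approximate.
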